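# Lifted Proximal Operator Machines with Restarts Learn Every Gaussian Multi-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lifted methods train a network by turning its activations into penalized variables. A finite penalty is usually seen as a source of error relative to backpropagation. We prove that it is also a source of statistical power. We run the two block updates of the lifted proximal operator machine (LPOM), with the square loss and fresh batches, on one neuron at a time, and we initialize each neuron by fitting random activations. The resulting two-layer network learns every Gaussian multi-index model in dimension $d$ from $\tilde O(d^{\max(1,k-1)})$ samples, where $k$ is the generative leap of the model. This holds for every non-affine, non-decreasing, 1-Lipschitz activation, every fixed penalty parameter and every input covariance. In particular, $\tilde O(d)$ samples suffice for any fixed polynomial or bias-free deep ReLU network of a few hidden directions. With a gradient step in place of the LPOM step, the same procedure needs $d^{\ell-1-o(1)}$ samples for a polynomial of degree $\ell$. For isotropic inputs and every $k\ge2$, the running time $\tilde O(d^k)$ matches a statistical query lower bound.

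**Index Terms**—Neural networks, lifted proximal operator machines, block coordinate descent, multi-index models, statistical queries.

## 1 Introduction

Lifted training replaces the nested objective of a network by a penalized objective in the weights and activations [1], [2], [3]. The LPOM of Li et al. [1] is convex in each block and never differentiates the activation function. Its authors report that it outperforms stochastic gradient descent (SGD), and they attribute this to the lifting. The existing theory gives convergence to critical points [4], or to global minima of the training loss on restricted data [5]. It also shows that lifted updates approach backpropagation as the penalty grows [6]. This leaves a basic question open: *can a lifted step learn something that a gradient step on the same loss cannot?*

We answer it for multi-index models, in which the label depends on a few unknown directions of a Gaussian input. The gradient of the square loss is affine in the label. A lifted activation is not, because the label enters inside the nonlinearity. Our contributions are as follows.

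- We prove that $O(\log d)$ LPOM sweeps with random restarts, followed by a fit of the output layer, learn **every** multi-index model (Theorem 1). We need no genericity assumption, and directions that become visible only after others are known are allowed. To our knowledge, no network training method was known to have a guarantee governed by the generative leap for all such models. Table 1 gives a comparison.
- We prove that the lifted step is essential (Theorem 7). The separation from gradient steps is unconditional, and its exponent is unbounded.
- We obtain running time $\tilde O(d^k)$ for every leap $k\ge 2$, which is optimal in the worst case in the statistical query model (Theorem 8). The tensor unfolding method of [16] loses a factor $\sqrt d$ at odd degrees, and removing it is left open there. We remove it, up to logarithms, for Gaussian models whose query lower bound is $d^k$.

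**TABLE 1.** Learning guarantees. Here $k$ is the generative leap and $K=\max(k,2)$.

| Method | Trains a network | Targets | Samples |
|---|---|---|---|
| SGD with batch reuse [18] | Yes | Single-index polynomials | $\tilde O(d)$ |
| Perturbed gradient method [22] | Yes | Single-index | $\tilde O(d^{K/2})$ |
| Layer-wise gradient descent [23] | Yes | Generic multi-index | $\tilde O(d)$ |
| Spectral estimator [11] | No | All multi-index | $O(d^{K/2})$ |
| This paper | Yes | All multi-index | $\tilde O(d^{K-1})$ |

The restarts and the neuron-by-neuron order are our additions to LPOM. We do not analyze the simultaneous training of all layers. For $k\ge3$ we use more samples than the spectral estimators, and our constants are not explicit.

## 2 Related Work

We write $|\cdot|$ for the Euclidean norm, $X^\dagger$ for the pseudo-inverse and $P_V$ for the orthogonal projection onto $V$. The monic Hermite polynomials are $He_j$. For a multi-index $\alpha$ we put $He_\alpha(z)=\prod_iHe_{\alpha_i}(z_i)$ and $|\alpha|=\sum_i\alpha_i$, and $1_i$ is the $i$-th unit multi-index.

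A *multi-index model* has input $x\sim N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. Its real label $y$ is independent of $x$ given $z=U^Tx$, where $U^T\Sigma U=I_r$. The law of $(z,y)$ is fixed as $d\to\infty$, and $Ey^4<\infty$. The learner knows neither this law nor $U$ nor $\Sigma$.

For a proper subspace $S\subset\mathbb R^r$, let $k(S)$ be the least degree of a polynomial $\pi$ for which $E[\pi(z_{S^\perp})\mid y,z_S]$ is not constant. The *generative leap* of Damian, Lee and Bruna [11], written in worst-subspace form, is
$$k=\max_{S}k(S).\tag{1}$$
It is finite once irrelevant directions are removed from $z$, which we assume throughout.

Online SGD with the square loss and small steps is governed by a different exponent, defined through correlations with $y$ itself [7], [8]. That exponent is unbounded on polynomials and on ReLU networks, and correlational query lower bounds hold for both classes [9], [10]. Barzilai and Shamir [24] study the limitations of SGD outside query models.

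Transforming the label avoids this barrier. The idea goes back to sliced inverse regression [25]. Chen and Meka [12] and Chen, Klivans and Meka [13] combined it with a growing subspace to learn polynomials and ReLU networks. General theories based on message passing and spectral estimators appear in [11], [14], [15], [16].

In network training, a label transformation can come from reusing batches [17], [18], [19], changing the loss [20] or taking large steps [21]. For Gaussian inputs, these results and [22], [23] concern single-index models, weak recovery, or links that satisfy a nondegeneracy condition.

We borrow label transformations and growing subspaces from this literature, and the addition of one neuron at a time from cascade-correlation [26]. The new ingredients are the role of lifting, the restart rule, and a determinant argument that needs no eigenvalue gap or rank selection.

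## 3 LPOM with Lifted Restarts

### 3.1 The Lifted Signal

Let $\phi$ be non-decreasing, 1-Lipschitz and not affine. Put $G(v)=\int_0^v\phi$, with convex conjugate $G^*$. Up to a constant, the LPOM penalty [1, Eq. (20)] is $B(h,v)=G^*(h)+G(v)-hv$.

Take one hidden neuron with weight row $w$, bias $b$ and output weight $a\ne0$. On a batch $X=(x_1,\dots,x_n)$ its lifted objective is
$$\sum_{j=1}^n\Big[\tfrac12(y_j-ah_j)^2+\mu a^2B(h_j,wx_j+b)\Big],\tag{2}$$
where $\mu>0$ is fixed. The minimizer over $h_j$ satisfies $h_j=\phi\big(wx_j+b+(y_j-ah_j)/(\mu a)\big)$. Define $\chi$ by $\chi(v+\phi(v)/\mu)=\phi(v)$. Then
$$h_j=\chi\big(wx_j+b+y_j/(\mu a)\big).\tag{3}$$
The function $\chi$ is 1-Lipschitz. It is not affine, because its graph is a shear of the graph of $\phi$. For ReLU, $\chi=\frac{\mu}{1+\mu}\phi$.

One iteration of the LPOM weight update [1, Eq. (36)], with the bias fixed, is
$$w^+=w+\big(h-\phi(wX+b)\big)X^\dagger.\tag{4}$$
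We call (3) followed by (4) a *sweep*. As $\mu\to\infty$, the rescaled signal $\mu(h_j-\phi(wx_j+b))$ tends to a multiple of the backpropagated error wherever $\phi$ is differentiable. That limit is affine in $y_j$. For finite $\mu$ the signal is nonlinear in $y_j$.

### 3.2 Restarting from Random Activations

We store the trained weights as the rows of a linear layer $A$. A new neuron is initialized by drawing random pre-activations and fitting them by least squares from the outputs of $A$. With $t=\operatorname{rank}A$, a fresh batch $X$ and a standard Gaussian row $\gamma\in\mathbb R^n$, we set
$$w=\sqrt{n/t}\;\gamma\,(AX)^\dagger A,\qquad b\sim N(0,1).\tag{5}$$

**Algorithm 1** LPOM with lifted restarts

*Input:* batch size $n$, number of sweeps $T$, width $N$. Every batch is fresh.

1. Set $A=\Xi X^\dagger$, where $\Xi$ is a $T\times n$ standard Gaussian matrix.
2. Repeat $T$ times: draw $(w,b)$ by (5) and $a\sim N(0,1)$, perform one sweep, and append $w^+$ to $A$.
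3. Draw $(w_l,b_l)$ by (5) for $l=1,\dots,N$.
4. Choose $\mathbf a\in\mathbb R^N$ to minimize $\frac1n\sum_j(y_j-f_{\mathbf a}(x_j))^2+|\mathbf a|^2$, where $f_{\mathbf a}(x)=\sum_la_l\phi(w_lx+b_l)$.

*Output:* the two-layer network $f=f_{\mathbf a}$.

### 3.3 Advantages of Lifting

**Theorem 1.** *Consider a multi-index model with leap $k$, and let $K=\max(k,2)$ and $\varepsilon>0$. There is $L_0$, depending only on $\varepsilon,\phi,\mu$ and the law of $(z,y)$, with the following property. For fixed $L\ge L_0$, run Algorithm 1 with*
$$T=\lceil L\log d\rceil,\qquad N=\lceil\log^Ld\rceil,\qquad n=\lceil d^{K-1}\log^Ld\rceil .$$
*Then $E_x\big(f(x)-E[y\mid x]\big)^2\le\varepsilon$ with probability $1-o(1)$, uniformly in $U$ and $\Sigma$.*

The total number of samples is $\tilde O(d^{K-1})$. If $\Sigma=I$, then $\|XX^T/n-I\|\le1/2$ with high probability. Hence $O(\log d)$ Richardson iterations apply $X^\dagger$ with an error that is absorbed by Lemma 4 below. The algorithm then uses $\tilde O(d^K)$ arithmetic operations and evaluations of $\phi$ and $\chi$.

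**Corollary 2.** *Let $y=F(z)$, possibly plus independent Gaussian noise. If $F$ is a polynomial, or is Lipschitz and positively homogeneous of degree one, then $\tilde O(d)$ samples suffice. The second case includes all bias-free ReLU networks.*

*Proof.* We show $k\le2$ by the filtering arguments of [12], [13]. Fix $S$. Since no direction is irrelevant, $F(z)-F(z_S)\not\equiv0$. It suffices to find a nonempty open event, determined by $(F(z),z_S)$, on which $|z_{S^\perp}|^2>r+1$.

If $F$ is homogeneous with Lipschitz constant $\Lambda$, take $\{|F(z)-F(z_S)|>\Lambda\sqrt{r+1}\}$. If $F$ is a polynomial, it is unbounded on $z^0+S^\perp$ for some $z^0\in S$. Take $\{|z_S-z^0|<1,\ |F(z)|>R\}$ with $R$ large.

Thus $|z_{S^\perp}|^2-\dim S^\perp$ induces a nonzero signed measure on the values of $(F(z),z_S)$. Convolution with Gaussian noise keeps this measure nonzero. □

## 4 Analysis of Algorithm 1

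We first make two reductions. If every input is multiplied by $\Sigma^{-1/2}$, every weight row is multiplied by $\Sigma^{1/2}$ and all pre-activations are unchanged. So we may assume $\Sigma=I$. From now on we identify weight rows with vectors.

Let $V$ be the row space of $A$, with $t=\dim V\in[T,2T]$. In orthonormal coordinates on $V$, (5) draws $w\sim N(0,\hat C^{-1}/t)$, where $\hat C$ is the empirical covariance of those coordinates. Since $E\|\hat C-I\|_F^2=t(t+1)/n$, Pinsker's inequality puts this draw within total variation $O(T/\sqrt n)$ of $N(0,P_V/t)$. There are $T+N$ draws. At a cost of $o(1)$ in probability, we may therefore assume $w\sim N(0,P_V/t)$.

Below, $c$ and $C$ are positive constants that do not depend on $d$ or $L$, and $d$ is large.

### 4.1 The Population Update

Write $w=s\hat w$ with $|\hat w|=1$. Put $u=\langle\hat w,x\rangle$, $m=U^T\hat w$ and $\omega=(a,b,s)$. The signal in (4) is
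$$\psi(u,y)=\chi\big(su+b+y/(\mu a)\big)-\phi(su+b).$$
Let $|m|<1$. The vector $x-Uz$ is independent of $(z,y)$. Gaussian integration by parts in this vector gives
$$E[\psi x]=E[\partial_u\psi]\,\hat w+Ug(m;\omega),\qquad g(m;\omega)=E[\psi z]-mE[\partial_u\psi].\tag{6}$$
The map $g$ does not depend on $d$. In the next lemma, $I$ stands for the directions not yet learned.

**Lemma 3.** *There are $p\in\mathbb N$, $\rho>0$ and finitely many closed balls of radius $\rho$ in $\{a\ne0,s>0\}$, each centered at a point with $s=1$, with the following property. For every orthonormal basis of $\mathbb R^r$ and every nonempty $I\subset\{1,\dots,r\}$, there are one such ball $\Omega$ and a multi-index $\beta$ with $|\beta|\le p$ and $1\le\sum_{i\in I}\beta_i\le k$ such that, in this basis,*
$$|\partial^{\beta-1_i}g_i(m;\omega)|\ge c\quad\text{whenever }\beta_i\ge1,\ |m|\le\rho,\ \omega\in\Omega.\tag{7}$$
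*On these sets $g$ is bounded and smooth in $m$.*

*Proof. Step 1: the Taylor series.* By Mehler's formula, the law of $(u,z,y)$ has density
$$\sum_\alpha\frac{m^\alpha}{\alpha!}He_{|\alpha|}(u)He_\alpha(z)$$
with respect to the law in which $u$ is independent of $(z,y)$. The series converges in $L^2$. Let $c_j(y)=E_Z[\psi(Z,y)He_j(Z)]$ with $Z\sim N(0,1)$. We have
$$z_iHe_\alpha=He_{\alpha+1_i}+\alpha_iHe_{\alpha-1_i},\qquad E_Z[\partial_u\psi(Z,y)He_j(Z)]=c_{j+1}(y).$$
In the expansion of $E[\psi z_i]$, the terms with $He_{\alpha-1_i}$ therefore sum to $m_iE[\partial_u\psi]$. Hence
$$g_i(m;\omega)=\sum_\alpha\frac{m^\alpha}{\alpha!}\,E\big[c_{|\alpha|}(y)He_{\alpha+1_i}(z)\big].\tag{8}$$
By Cauchy–Schwarz, a coefficient of degree $j$ is at most $C\sqrt{(j+1)r^j}$, locally uniformly in $\omega$. So $g$ and all its $m$-derivatives are jointly continuous in $(m,\omega)$ for $|m|<r^{-1/2}$.

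Let $\bar\chi(v)=E\chi(v+Z)$. At $s=1$, $c_j(y)$ equals $\bar\chi^{(j)}(b+y/(\mu a))$ plus a constant. Thus
$$\partial^{\beta-1_i}g_i(0;a,b,1)=E\big[\bar\chi^{(|\beta|-1)}\big(b+y/(\mu a)\big)He_\beta(z)\big].\tag{9}$$
The right side is the same for every $i$ with $\beta_i\ge1$.

*Step 2: the choice of $\beta$.* Apply (1) to the span $S$ of the coordinates outside $I$. There is a Hermite polynomial $H(z_I)$, of degree between $1$ and $k$, with $E[H\mid y,z_S]\not\equiv0$. So for some Borel set $\mathcal B$, the function $E[\mathbf 1_{y\in\mathcal B}H\mid z_S]$ is nonzero and has a nonzero Hermite coefficient. This gives $\beta$ with $1\le\sum_{i\in I}\beta_i\le k$ and $E[He_\beta(z)\mid y]\not\equiv0$.

*Step 3: the choice of $(a,b)$.* The function $F_0=\bar\chi^{(|\beta|)}$ is bounded and continuous. It is not constant: otherwise $\bar\chi$ would be a Lipschitz polynomial, hence affine, and $\chi$ would be affine because Gaussian smoothing is injective.

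Suppose that (9) vanishes for all $a\ne0$ and $b$. Differentiating in $b$ gives $E[F_0(\lambda y+b)He_\beta(z)]=0$ for all $\lambda\neq0$ and $b$, and by continuity also for $\lambda=0$. Hornik [27, Theorem 5] shows that, for bounded nonconstant $F_0$, the only finite signed measure annihilating all functions $F_0(\lambda\cdot+b)$ is zero. This contradicts Step 2.

*Step 4: uniformity.* By continuity, a bound of the form (7) holds on a neighborhood of the given basis. Cover the compact group $O(r)$ by finitely many such neighborhoods, for each of the finitely many sets $I$. □

### 4.2 The Update on a Finite Batch

The sampling error is much smaller in the hidden directions than it is overall.

**Lemma 4.** *Let $|m|\le\rho$, let $\omega$ lie in a ball of Lemma 3, and let $n\ge4d$. Then*
$$w^+=(s+E[\partial_u\psi])\,\hat w+Ug(m;\omega)+\xi,$$
*where, with probability at least $1/2$, $|\xi|^2\le Cd/n$ and $|U^T\xi|^2\le C/n$.*

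The proof is in Appendix A. Lifting already helps without restarts. If $y=He_\ell(z)$ with $\ell$ odd, then $k=1$, because a large label forces $z>1$. By Lemmas 3 and 4, one sweep on $4d$ samples from the usual initialization $N(0,I/d)$ then reaches constant correlation with the hidden direction, with constant probability.

### 4.3 Growth of the Learned Subspace

Let $Q=U^TP_VU$. This matrix is non-decreasing along the sweeps.

**Lemma 5.** *If $L$ is large enough, then with probability $1-o(1)$ the final subspace satisfies $Q\succeq(1-1/T)I$.*

*Proof.* The initial $V$ is uniformly distributed, so $(d/T)Q\to I$ in probability. We may therefore assume $Q\succeq I/d$ throughout.

*Step 1: a potential.* Put $\eta=d/n$ and $\|v\|_\eta^2=|v-UU^Tv|^2+\eta|U^Tv|^2$. Define a symmetric $r\times r$ matrix $M$ by
$$\theta^TM\theta=\max_{0\ne v\in V}\frac{\langle U\theta,v\rangle^2}{\|v\|_\eta^2}.\tag{10}$$
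It is non-decreasing in $V$.

Let $(q_i,e_i)$ be orthonormal eigenpairs of $Q$. The vectors $f_i=P_VUe_i/\sqrt{q_i}$ are orthonormal and satisfy $U^Tf_i=\sqrt{q_i}e_i$. Moreover, $U^T$ vanishes on their orthogonal complement in $V$. Hence $M$ has eigenvectors $e_i$ and eigenvalues
$$\frac{q_i}{1-q_i+\eta q_i}\in\Big[\frac1d,\frac nd\Big].\tag{11}$$
So $\det M$ can double at most $r\log_2n$ times. We show that whenever $I=\{i:q_i<1-1/T\}$ is nonempty, the next sweep doubles it with conditional probability at least a constant $c_0>0$.

*Step 2: a lower bound on one coordinate of $g$.* Take $\beta$ and $\Omega$ from Lemma 3 for the basis $(e_i)$ and the set $I$. Among the indices in $I$ with $\beta_i\ge1$, choose $i$ with the smallest $q_i$. Put $\alpha=\beta-1_i$.

We have $m_l=\sqrt{q_l/t}\,\zeta_l$, where $\zeta_l=\sqrt t\langle f_l,\hat w\rangle$. The vector $\zeta$ is independent of $\omega$. Its density converges uniformly on $[0,1]^r$ to the Gaussian density, so it is at least $c$ there. On this cube $|m|\le\sqrt{r/t}\le\rho$. Also $P(\omega\in\Omega)\ge c$, since $s\to1$ in probability.

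Fix $\omega\in\Omega$ and regard $g_i$ as a function $\Phi(\zeta)$. At most $K-1$ of the derivatives in $\alpha$ have an index $l\in I$, and for these $q_l\ge q_i$. For the others $q_l\ge1/2$. So (7) gives
$$|\partial^\alpha\Phi|\ge\lambda:=cT^{-p/2}q_i^{(K-1)/2}\quad\text{on }[0,1]^r.$$
For $\zeta\in[0,\frac12]^r$, take the finite difference of $\Phi$ of order $\alpha$ with step $1/(2p)$. Since $\partial^\alpha\Phi$ has constant sign, this difference has absolute value at least $(2p)^{-p}\lambda$. It is a signed sum of at most $2^p$ translates of $\Phi$, so one of them has absolute value at least $(4p)^{-p}\lambda$. Consequently $\{|\Phi|\ge(4p)^{-p}\lambda\}$ has volume at least $2^{-p-r}$ in $[0,1]^r$.

Put $\Gamma=T^{-p}\log^Ld$ and recall that $dq_i\ge1$. With probability at least $c$, we thus have $\omega\in\Omega$, $|m|\le\rho$ and
$$ng_i^2\ge c\,\Gamma(dq_i)^{K-1}\ge c\,\Gamma dq_i\ge c\,\Gamma.\tag{12}$$
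Take $L\ge p+2$, so that $\Gamma/T\to\infty$.

*Step 3: doubling.* Suppose that the event of Lemma 4 also occurs. Because $\hat w\in V$, the new subspace contains $v=Ug+\xi$. By (12), $\langle Ue_i,v\rangle^2\ge g_i^2/4$. Also $\|v\|_\eta^2\le Cd/n$. The new matrix $M^+$ therefore satisfies
$$e_i^TM^+e_i\ge c\,\Gamma q_i\ge2Tq_i\ge2e_i^TMe_i,$$
where the last step uses (11) and $1-q_i>1/T$. As $M^+\succeq M$, all eigenvalues of $M^{-1/2}M^+M^{-1/2}$ are at least $1$, and one is at least $2$. So the determinant doubles.

*Step 4: counting.* Call a sweep successful if it doubles $\det M$ or starts with $I$ empty. By Azuma's inequality, at least $c_0T/2$ sweeps are successful with probability $1-o(1)$. For large $L$ this exceeds $r\log_2n\le rK\log_2d$. Hence $I$ becomes empty. □

### 4.4 Fitting the Output Layer

**Lemma 6.** *Suppose that $Q\succeq(1-1/T)I$ and that $L$ is large enough in terms of $\varepsilon$. Then Steps 3 and 4 of Algorithm 1 achieve excess risk at most $\varepsilon$ with probability $1-o(1)$.*

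The proof is in Appendix B. Lemmas 5 and 6 prove Theorem 1.

## 5 Lower Bounds

In this section $\Sigma=I$. The proofs are in Appendices C and D.

### 5.1 Comparison with Gradient Steps

The restarts alone do not explain Theorem 1. Consider any network whose first-layer weights lie in $V$. The gradient of its square loss with respect to one first-layer neuron has the form
$$\sum_j\big(A_0(P_Vx_j)\,y_j+B_0(P_Vx_j)\big)x_j.\tag{13}$$

**Theorem 7.** *Let $y=He_\ell(\langle\theta,x\rangle)$ with $|\theta|=1$ and $\ell\ge3$. In Algorithm 1, replace each sweep by adding to $w$ a vector (13) computed on a fresh batch. The functions $A_0,B_0$ may depend arbitrarily on the past. Suppose that $T\to\infty$, $T=d^{o(1)}$ and $d\le n\le d^{\ell-1-\delta}$ for a fixed $\delta>0$. Then with probability $1-o(1)$, every function of the final $Ax$ has risk at least $(1-o(1))Ey^2$.*

By Corollary 2, LPOM learns the same target from $\tilde O(d)$ samples. Theorem 7 does not cover methods that reuse batches, which can also escape the barrier [18].

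### 5.2 Comparison with Statistical Query Algorithms

A statistical query of tolerance $\tau$ returns $Eh(x,y)$ to within $\tau$, for a function $|h|\le1$. The customary cost of $q$ queries is $q/\tau^2$. The following bound uses the harmonic analysis argument of [16].

**Theorem 8.** *For $k\ge2$, the model $y=\operatorname{sign}\operatorname{Re}(z_1+\mathrm iz_2)^k$ has leap $k$. Suppose that an algorithm makes $q\ge1$ queries of tolerance $\tau\le1/4$ and, for every $U$, reaches risk at most $1/4$ with probability at least $2/3$. Then $q/\tau^2\ge c_kd^k$.*

## 6 Conclusion

A finite penalty makes the LPOM update nonlinear in the label. Together with restarts from random activations, this is enough to learn every Gaussian multi-index model. The sample size is nearly linear whenever the leap is at most two, and gradient steps in the same procedure can need an arbitrarily large power of the dimension. It remains open whether the restarts can be removed, and whether a deeper lifted network attains the sample size $d^{k/2}$ for $k\ge3$.

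## Appendix A: Proof of Lemma 4

Let $\mathcal F$ be the span of $\hat w$ and the columns of $U$. By (6), $\bar\Delta=E[\psi x]$ lies in $\mathcal F$. The residual $\epsilon=\psi-\langle\bar\Delta,x\rangle$ is a function of $(P_{\mathcal F}x,y)$, with $E[\epsilon x]=0$ and $E\epsilon^4\le C$. Writing $\boldsymbol\epsilon$ for the vector of batch residuals, we have $\xi=(XX^T)^{-1}X\boldsymbol\epsilon$.

With probability $1-o(1)$, $XX^T\succeq(n/16)I$. Also $E|X\boldsymbol\epsilon|^2=nE[\epsilon^2|x|^2]\le Cnd$. Markov's inequality gives the first bound with probability at least $3/4$.

For the second bound, split $X$ into its coordinates $X_1$ in $\mathcal F$ and $X_2$ in $\mathcal F^\perp$. Let $\Pi$ be the projection onto $\ker X_2$. It is a uniformly random projection of rank at least $3n/4$, independent of $(X_1,\boldsymbol\epsilon)$. Eliminating the second block from the normal equations gives
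$$P_{\mathcal F}\xi=(X_1\Pi X_1^T)^{-1}X_1\Pi\boldsymbol\epsilon .$$
The matrix $X_1\Pi X_1^T$ is Wishart, of size at most $r+1$ and with at least $3n/4$ degrees of freedom. So it is at least $(n/2)I$ with probability $1-o(1)$.

For fixed $v,v'$, the variable $v^T\Pi v'$ has mean $(\operatorname{rank}\Pi/n)v^Tv'$. Its variance is at most $C|v|^2|v'|^2/n$, by polarization and the variance of a beta variable. Hence
$$E|X_1\Pi\boldsymbol\epsilon|^2\le E|X_1\boldsymbol\epsilon|^2+\frac CnE\big[\|X_1\|_F^2|\boldsymbol\epsilon|^2\big]\le Cn .$$
Markov's inequality gives the second bound with probability at least $3/4$. □

## Appendix B: Proof of Lemma 6

Here constants may depend on $\varepsilon$, and function norms are taken over $x$. Choose a polynomial $\pi=\sum_{|\alpha|\le D}\pi_\alpha He_\alpha$ with $\|\pi(z)-E[y\mid z]\|_2^2\le\varepsilon/2$.

The matrix $\tilde U=P_VUQ^{-1/2}$ has orthonormal columns in $V$. The vector $\tilde z=\tilde U^Tx$ satisfies $E|z-\tilde z|^2=2r-2\operatorname{tr}Q^{1/2}\le2r/T$. So $\|\pi(z)-\pi(\tilde z)\|_2=o(1)$.

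*Harmonic approximation.* Extend $\tilde z$ by $J=\lfloor T/r\rfloor-1$ further blocks $\zeta^1,\dots,\zeta^J$, each of $r$ orthonormal coordinates in $V$. Put
$$H_\alpha(x)=\frac1J\sum_{l=1}^J\operatorname{Re}(\tilde z+\mathrm i\zeta^l)^\alpha .$$
Given $\tilde z$, the summands are independent with mean $He_\alpha(\tilde z)$. Thus $\|H_\alpha-He_\alpha(\tilde z)\|_2=o(1)$ and $\|H_\alpha\|_4\le C$.

*Representation by neurons.* Let $\bar\phi(v)=E\phi(v+Z)$. As in Lemma 3, no derivative of $\bar\phi$ vanishes identically. For each $j\le D$, choose a smooth compactly supported $v_j$ with $E_b[v_j(b)\bar\phi^{(j)}(b)]=1$. Define
$$\phi_j(u)=E_b[v_j(b)\phi(u+b)],\qquad\Lambda_j(\sigma)=E\phi_j^{(j)}(\sigma Z).$$
All derivatives of $\phi_j$ of positive order are bounded. So $\Lambda_j$ is Lipschitz, and $\Lambda_j(1)=1$.

Under Gaussian integration by parts, a factor $Z_1+\mathrm iZ_2$ becomes $\partial_1+\mathrm i\partial_2$, which annihilates the powers of $Z_1+\mathrm iZ_2$. Applying this $j=|\alpha|$ times in the variable $\sqrt t\,w$ gives
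$$E_{w,b}\big[t^{j/2}H_\alpha(\sqrt t\,w)\,v_j(b)\,\phi(wx+b)\big]=H_\alpha(x)\,\Lambda_j\big(|P_Vx|/\sqrt t\big).$$
Since $|P_Vx|/\sqrt t\to1$ in $L^4$, the right side is within $o(1)$ of $He_\alpha(\tilde z)$ in $L^2$. Summing over $\alpha$, we obtain a function $\kappa(w,b)$ with
$$\big\|E_{w,b}[\kappa\,\phi(wx+b)]-\pi(z)\big\|_2=o(1),\qquad E_{w,b,x}\big[\kappa^2(1+\phi(wx+b)^2)\big]\le CT^D.$$
Put $a_l^*=\kappa(w_l,b_l)/N$ and take $L\ge D+1$, so that $T^D/N\to0$. Then $|\mathbf a^*|$ and $\|f_{\mathbf a^*}-\pi(z)\|_2$ tend to zero in probability.

*Estimation.* Let $\mathcal R$ and $\hat{\mathcal R}$ be the population and empirical risks, each with its $y^2$ term removed. Their coefficients are averages of $y\phi(w_lx+b_l)$ and of products of two neurons. These variables have bounded second moments over the data and the weights. Hence, for all $\mathbf a$,
$$|\hat{\mathcal R}(\mathbf a)-\mathcal R(\mathbf a)|\le\Delta(1+|\mathbf a|^2),\qquad E\Delta\le CN/\sqrt n=o(1).$$
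When $\Delta\le1$, the minimizer $\mathbf a$ in Step 4 satisfies $\mathcal R(\mathbf a)\le\mathcal R(\mathbf a^*)+2|\mathbf a^*|^2+2\Delta$. Its excess risk is therefore at most $\varepsilon/2+o(1)$. □

## Appendix C: Proof of Theorem 7

Let $q=|P_V\theta|^2$. Initially $q\le T^2/d$ with probability at least $1-1/T$.

Condition on the past, with $q\le1/2$. Let $\theta'$ be the unit vector along $\theta-P_V\theta$. Write $\langle\theta,x\rangle=\sqrt q\,v+\sqrt{1-q}\,\zeta$, where $v$ is a standard Gaussian coordinate in $V$ and $\zeta=\langle\theta',x\rangle$. Let $\psi_j=A_jy_j+B_j$ be the coefficients in (13).

Modulo $V$, the new vector is $S\theta'+RZ'$, where $S=\sum_j\psi_j\zeta_j$, $R^2=\sum_j\psi_j^2$, and $Z'$ is an independent standard Gaussian vector orthogonal to $V$ and $\theta'$. So $q$ increases by at most $S^2/(R^2|Z'|^2)$.

Let $E'$ denote expectation given all the $P_Vx_j$, and let $\sigma^2=E'R^2$. If $\sigma=0$, the subspace does not change, so assume $\sigma>0$. We have
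$$y=\sum_{i=0}^\ell\binom\ell iq^{(\ell-i)/2}(1-q)^{i/2}He_{\ell-i}(v)He_i(\zeta).$$
The term $i=\ell$ shows that $\sigma^2\ge c\sum_jA_j^2$. The term $i=1$ and Cauchy–Schwarz then give
$$(E'S)^2\le C\sigma^2q^{\ell-1}\sum_jHe_{\ell-1}(v_j)^2 .$$
Each $\psi_j$ is a polynomial of degree at most $\ell$ in $\zeta_j$. Equivalence of norms on such polynomials bounds the conditional variance of $S$ by $C\sigma^2$. By Markov's inequality, $S^2\le T^2\sigma^2(1+nq^{\ell-1})$ except with probability $O(T^{-2})$.

The Carbery–Wright inequality [28] states that a nonzero polynomial $\pi$ of degree at most $D$ in Gaussian variables satisfies $P(|\pi|\le\lambda^DE|\pi|)\le C_D\lambda$. Applied to $R^2$,it gives $R^2\ge T^{-4\ell}\sigma^2$ except with probability $O(T^{-2})$. Also $|Z'|^2\ge d/2$ except with probability $e^{-cd}$.

Outside these events, $q$ increases by at most $2T^{4\ell+2}(1+nq^{\ell-1})/d$. While $q\le5T^{4\ell+3}/d$, we have $nq^{\ell-1}\le1$. By induction and a union bound, this bound on $q$ persists for all $T$ steps with probability $1-o(1)$. Finally, $\|E[y\mid P_Vx]\|_2^2=q^\ell Ey^2=o(1)$. □

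## Appendix D: Proof of Theorem 8

As a function of the polar angle of $z$, the label has mean zero and lowest frequency $k$. Since it is binary, $k(\{0\})=k$.

Let $S$ be a line, with coordinate $s$ along it and $s'$ across it. If its positive half lies inside a sector of constant label, the event that $s$ is large and the label differs has positive probability and forces $s'^2>2$. Otherwise its positive half is a sector boundary, and $E[ys'\mid s]\to\pm E|s'|$ as $s\to\infty$. In both cases $k(S)\le2$, so the leap is $k$.

Write $y=F_U(x)$. On every sphere centered at the origin of $\mathbb R^d$, $F_U$ is orthogonal to all polynomials of degree below $k$. The spherical harmonics of the degrees $j\ge k$ form inequivalent irreducible representations of $O(d)$, each of dimension at least $c_kd^k$. For uniformly random $U$ and $|h_1|\le1$, Schur orthogonality and Cauchy–Schwarz in the radius give
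$$E_U\langle h_1,F_U\rangle^2\le(c_kd^k)^{-1}.$$

Every query has the form $h_0(x)+yh_1(x)$ with $|h_1|\le1$. Answer it by $Eh_0$ whenever this is valid. Along this transcript, the queries and the output do not depend on $U$. An output with risk at most $1/4$, clipped to $[-1,1]$, has correlation at least $3/8>\tau$ with $F_U$. So success requires one of $q+1$ functions independent of $U$ to have correlation above $\tau$ in absolute value. By Markov's inequality this has probability at most $(q+1)/(c_kd^k\tau^2)$. The claim follows after adjusting $c_k$. □

## References

[1] J. Li, M. Xiao, C. Fang, Y. Dai, C. Xu, and Z. Lin, "Training neural networks by lifted proximal operator machines," *IEEE TPAMI*, 2022.

[2] M. Carreira-Perpiñán and W. Wang, "Distributed optimization of deeply nested systems," *AISTATS*, 2014.

[3] F. Gu, A. Askari, and L. El Ghaoui, "Fenchel lifted networks: A Lagrange relaxation of neural network training," *AISTATS*, 2020.

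[4] J. Zeng, T. T.-K. Lau, S. Lin, and Y. Yao, "Global convergence of block coordinate descent in deep learning," *ICML*, 2019.

[5] S. Akiyama, "Block coordinate descent for neural networks provably finds global minima," arXiv:2510.22667, 2025.

[6] C. Zach and V. Estellers, "Contrastive learning for lifted networks," *BMVC*, 2019.

[7] G. Ben Arous, R. Gheissari, and A. Jagannath, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *JMLR*, 2021.

[8] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz, "SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics," *COLT*, 2023.

[9] A. Damian, J. D. Lee, and M. Soltanolkotabi, "Neural networks can learn representations with gradient descent," *COLT*, 2022.

[10] I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," *COLT*, 2020.

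[11] A. Damian, J. D. Lee, and J. Bruna, "The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models," preprint, 2025.

[12] S. Chen and R. Meka, "Learning polynomials in few relevant dimensions," *COLT*, 2020.

[13] S. Chen, A. Klivans, and R. Meka, "Learning deep ReLU networks is fixed-parameter tractable," *FOCS*, 2021.

[14] E. Troiani et al., "Fundamental computational limits of weak learnability in high-dimensional multi-index models," *AISTATS*, 2025.

[15] I. Diakonikolas, G. Iakovidis, D. Kane, and L. Ren, "Algorithms and SQ lower bounds for robustly learning real-valued multi-index models," preprint, 2025.

[16] H. Latourelle-Vigeant and T. Misiakiewicz, "Statistical-computational trade-offs in learning multi-index models via harmonic analysis," arXiv:2602.09959, 2026.

[17] Y. Dandi et al., "The benefits of reusing batches for gradient descent in two-layer networks," *ICML*, 2024.

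[18] J. D. Lee, K. Oko, T. Suzuki, and D. Wu, "Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit," *NeurIPS*, 2024.

[19] L. Arnaboldi et al., "Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions," preprint, 2024.

[20] N. Joshi, T. Misiakiewicz, and N. Srebro, "On the complexity of learning sparse functions with statistical and gradient queries," *NeurIPS*, 2024.

[21] K. C. Tsiolis, A. Mousavi-Hosseini, and M. A. Erdogdu, "From information to generative exponent: Learning rate induces phase transitions in SGD," preprint, 2025.

[22] S. Chen, B. Wu, M. Lu, Z. Yang, and T. Wang, "Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model," arXiv:2606.15219, 2026.

[23] B. Zhang, Z. Wang, H. Fu, and J. D. Lee, "Neural networks learn generic multi-index models near information-theoretic limit," preprint, 2025.

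[24] D. Barzilai and O. Shamir, "Limitations of SGD for multi-index models beyond statistical queries," arXiv:2602.05704, 2026.

[25] K.-C. Li, "Sliced inverse regression for dimension reduction," *JASA*, 1991.

[26] S. Fahlman and C. Lebiere, "The cascade-correlation learning architecture," *NIPS*, 1989.

[27] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, 1991.

[28] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 2001.
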